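# Generic log-linear HMMs with loops determine their same-size Bernoulli HMMs up to an exponential tilt

Claude

*Autonomous unpublished manuscript*

## Abstract

Every log-linear HMM (LLHMM) for isolated words with $D$-dimensional binary frames is known to have an equivalent Bernoulli HMM (BHMM). In this work, that existence theorem is strengthened to a classification. Suppose that every state has a loop, that some character occurs exactly once in one word and never in another, and that the LLHMM parameters avoid a set of measure zero. We prove that no BHMM with fewer states has the same word posterior. Suppose also that there are at least three states and that $D$ meets explicit logarithmic bounds in the numbers of states and mixture components. Then the BHMMs of the same size with that posterior are, up to renumbering, exactly the members of an explicit exponential family with $D+1$ parameters. Left-to-right topologies, shared character models and infinite sets of transcriptions are all covered. For a finite lexicon and a nondegenerate sample, exactly one member of the family maximizes the likelihood.

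**Keywords:** handwritten text recognition, Bernoulli HMM, log-linear HMM, equivalence, identifiability

## 1. Introduction

A handwritten word recognizer can model the joint probability of an image and its transcription, or only the posterior probability of the transcription. Bernoulli HMMs (BHMMs) take the first approach and log-linear HMMs (LLHMMs) the second. Giménez et al. (2014) proved that the two families give the same classifiers for isolated words. They used this to train BHMMs by maximum mutual information (MMI) and to display the trained parameters as images.

Their theorem belongs to a line of normalization results. Heigold et al. (2007, 2008, 2011) treated Gaussian HMMs, including continuous recognition. They also pointed out that some transformations change the generative parameters without changing the posterior. Smith and Johnson (2007) treated grammars, and Azeraf et al. (2021) linear-chain conditional random fields. Recently, Agarwal and Thakkar (2026) gave an effective normalization of nonnegative weighted automata. These results construct equivalent generative models. They do not determine all such models when the states, mixture components and character boundaries are hidden.

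Identifiability theory does not settle this either. Allman et al. (2009) and Gassiat et al. (2016) recover an HMM from the distribution of its observations, which is precisely what a discriminative model discards. A posterior fixes the joint probability only up to an unknown function of the whole input sequence. For softmax-gated mixtures of experts, the analogous ambiguity reduces to a translation (Jiang and Tanner, 1999; Nguyen et al., 2023), but those models have continuous inputs and no hidden sequence. To our knowledge, no corresponding result is available for HMM classifiers.

The contributions of this paper are as follows.

1. For generic LLHMMs with loops, under a mild lexicon condition, we prove that no BHMM with fewer states has the same posterior.
2. Under additional size conditions, we determine every BHMM of the same size with that posterior. The competing BHMM need not be generic and may have any topology.
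3. Under the same conditions, for infinite sets of transcriptions, we give a necessary and sufficient condition for such a BHMM to exist.
4. For finite lexicons, we show that the mean input length and the mean bit counts remove the remaining ambiguity.

The models are defined in Sec. 2, and a family of equivalent BHMMs is built in Sec. 3 by standard means. The main theorem, which says that this family is complete, is proved in Sec. 4. Sec. 5 treats estimation, Sec. 6 examines the hypotheses, and Sec. 7 concludes. Three algebraic lemmas are proved in the appendices.

## 2. Bernoulli and Log-linear HMMs

An input is a nonempty sequence $O=o_1\cdots o_T$ of frames in $\Sigma=\{0,1\}^D$. The transcriptions form a finite or countable set $W$ of nonempty strings over a finite alphabet, and every character occurs in some transcription. We write $r_c(S)$ for the number of occurrences of $c$ in $S$.

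Each character $c$ has its own set $Q_c$ of $M_c$ emitting states, together with non-emitting states $I$ and $F$. Put $Q=\bigcup_cQ_c$ and $n=|Q|$. There are nonnegative transition weights $a_c(I,q)$, $a_c(q,q')$ and $a_c(q,F)$, and emission functions $b_q$ on $\Sigma$. We collect the path weights in formal series whose noncommuting letters are the states:

$$H_c=\sum_{T\ge1}\ \sum_{q_1,\dots,q_T\in Q_c}a_c(I,q_1)\,a_c(q_1,q_2)\cdots a_c(q_T,F)\;q_1\cdots q_T .$$

For $S=s_1\cdots s_L$ let $H_S=H_{s_1}\cdots H_{s_L}$, and let $H_S[\mathbf q]$ be the coefficient of $\mathbf q$. Given a word weight $\pi_S$, the score of $S$ is

$$\pi_S\sum_{\mathbf q\in Q^T}H_S[\mathbf q]\prod_{t=1}^Tb_{q_t}(o_t).\tag{1}$$

In a **BHMM**, $\pi$ is a probability distribution, and the transition weights leaving each state other than $F$ sum to one. The emissions are Bernoulli mixtures,

$$b_q(o)=\sum_k\tau_q(k)\prod_{d=1}^Dp_{qkd}^{\,o_d}(1-p_{qkd})^{1-o_d}.$$

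Probabilities equal to 0 or 1 are allowed. The score (1) is then the joint probability $p_\theta(O,S)$, which we also write $g_S(O)$.

In an **LLHMM**, a topology specifies the allowed transitions, and every state lies on an allowed path from $I$ to $F$. Allowed transitions have weight $\exp\lambda_{cqq'}$, and the others have weight 0. Moreover,

$$\pi_S=e^{\lambda_S},\qquad b_q(o)=\sum_{k=1}^K\exp\Big(\lambda_{qk}+\sum_d\lambda_{qkd}\,o_d\Big).$$

We write $f_S(O)$ for the score. An input is *admissible* if some $f_S(O)$ is positive, and then $p_\lambda(S\mid O)=f_S(O)/\sum_Rf_R(O)$. The sum has finitely many nonzero terms.

We call $\theta$ and $\lambda$ **equivalent** if they have the same posterior, defined on the same inputs. In other words, there is a positive function $\varphi$ with

$$g_S(O)=\varphi(O)f_S(O)\qquad\text{for all }S\text{ and }O.\tag{2}$$

Equivalent models take the same decisions, which is the property stated by Giménez et al. (2014).

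## 3. A Family of Tilted BHMMs

Fix an LLHMM with weights $a_c$ and emissions $b_q$. For $\eta=(\eta_0,\dots,\eta_D)\in\mathbb R^{D+1}$, define

$$\chi_\eta(o)=\exp\Big(\eta_0+\sum_d\eta_do_d\Big).$$

Functions denoted by $\chi$ are extended to sequences by $\chi(O)=\prod_t\chi(o_t)$. Let

$$Z(\eta)=\sum_{S,O}\chi_\eta(O)f_S(O),\qquad\Omega=\{\eta:Z(\eta)<\infty\}.$$

The masses of the tilted components and states are

$$m_{qk}=e^{\lambda_{qk}+\eta_0}\prod_d\big(1+e^{\lambda_{qkd}+\eta_d}\big),\qquad m_q=\sum_km_{qk}.$$

Let $v_q$ be the total weight of the paths from $q$ to $F$, where each visit to an emitting state $q'$ contributes an extra factor $m_{q'}$. Put $Z_c=\sum_qa_c(I,q)v_q$. Then

$$v_q=m_q\Big(a_c(q,F)+\sum_{q'}a_c(q,q')v_{q'}\Big),\qquad Z(\eta)=\sum_Se^{\lambda_S}\prod_lZ_{s_l}.\tag{3}$$

For $\eta\in\Omega$, all $v_q$ and $Z_c$ are finite and positive. We define $\theta(\eta)$ by

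$$p^\eta_{qkd}=\frac{e^{\lambda_{qkd}+\eta_d}}{1+e^{\lambda_{qkd}+\eta_d}},\qquad\tau^\eta_q(k)=\frac{m_{qk}}{m_q},\qquad\pi^\eta_S=\frac{e^{\lambda_S}\prod_lZ_{s_l}}{Z(\eta)},\tag{4}$$

$$a^\eta_c(I,q)=\frac{a_c(I,q)v_q}{Z_c},\qquad a^\eta_c(q,q')=\frac{m_qa_c(q,q')v_{q'}}{v_q},\qquad a^\eta_c(q,F)=\frac{m_qa_c(q,F)}{v_q}.\tag{5}$$

This construction combines a common shift of the parameters, as in Heigold et al. (2011), with weight pushing (Mohri and Riley, 2001; Agarwal and Thakkar, 2026).

## 4. Classification of the Equivalent BHMMs

Call $\lambda$ **generic** if the exponentials of its parameters, other than the $\lambda_S$, are algebraically independent over $\mathbb Q$. This excludes a null set of character parameters and leaves the word weights unrestricted. We use three assumptions.

- **(A1)** Every emitting state has an allowed loop.
- **(A2)** Some character occurs exactly once in some $S_1\in W$ and does not occur in some $S_2\in W$.
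- **(A3)** $3\le n\le2^D$ and $D\ge3\lceil2\log_2K\rceil$.

**Theorem.** *Let $\lambda$ be an LLHMM.*

*(a) The set $\Omega$ is convex. It is nonempty if and only if $\sup_S\lambda_S/|S|<\infty$. In that case it has nonempty interior, and every value of $(\eta_1,\dots,\eta_D)$ occurs in it. For $\eta\in\Omega$, the model $\theta(\eta)$ is a BHMM equivalent to $\lambda$, with*

$$p_{\theta(\eta)}(O,S)=\chi_\eta(O)f_S(O)/Z(\eta).\tag{6}$$

*(b) If $\lambda$ is generic and (A1) and (A2) hold, every equivalent BHMM has at least $n$ emitting states, whatever its topology and number of components.*

*(c) Suppose that $\lambda$ is generic and (A1)–(A3) hold. Let $\theta$ be any BHMM with at most $M_c$ states for each character $c$ and at most $K$ components per state. Then $\theta$ is equivalent to $\lambda$ if and only if $\theta=\theta(\eta)$ for some $\eta\in\Omega$, after renumbering states within characters and components within states. This $\eta$ is unique.*

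For finite $W$, part (a) recovers the existence theorem of Giménez et al. (2014). Their joint distribution is (6) with $\eta=(-\log\psi,0,\dots,0)$, where $\psi$ is their Perron eigenvalue. Parts (b) and (c) are the new results. Under the hypotheses of (c), they also show that an equivalent BHMM of the same size exists exactly when $\sup_S\lambda_S/|S|<\infty$.

After proving (a), we determine the factor $\varphi$ in (2), then the emissions, and finally the priors and transitions.

### 4.1. From Discriminative to Generative Parameters

By (3), the parameters (4) and (5) are normalized. The emission distribution of state $q$ is $b_q^\eta=\chi_\eta b_q/m_q$. Along a path through character $c$, the factors $m_q$ and $v_q$ cancel, leaving $1/Z_c$. The prior cancels these remaining factors, which gives (6).

Convexity of $\Omega$ follows from Hölder's inequality. If $\eta\in\Omega$, then $e^{\lambda_S}(\min_cZ_c)^{|S|}\le Z(\eta)$, so $\lambda_S/|S|$ is bounded above. Conversely, if $\lambda_S\le C|S|$ for all $S$, then

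$$Z(\eta)\le\sum_{L\ge1}\Big(e^C\sum_cZ_c\Big)^L .$$

As $\eta_0\to-\infty$, every $m_q$, and hence every $Z_c$, tends to zero uniformly for $(\eta_1,\dots,\eta_D)$ in a bounded set. This proves (a).

### 4.2. The Number of States and the Input Factor

From now on, $\lambda$ is generic, (A1) and (A2) hold, and $\theta$ satisfies (2). Quantities belonging to $\theta$ carry a prime, so $\theta$ has $n'$ states.

Let $A$ be the block diagonal matrix with blocks $A_c=(a_c(q,q'))_{q,q'\in Q_c}$. Put $M(o)=A\operatorname{diag}(b_q(o))_{q\in Q}$, with blocks $M_c(o)$. The transition matrix of a word $S$, indexed by pairs (position, state), is block triangular with diagonal blocks $A_{s_l}$. Hence, for any input $u$ and frame $o$,

$$\sum_{m\ge0}f_S(uo^m)z^m=\frac{N_S(z)}{\prod_c\det(\mathrm{Id}-zM_c(o))^{r_c(S)}},\tag{7}$$

where $N_S$ is a polynomial in $z$, the weights and the emission values. For large $m$ it follows that

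$$f_S(uo^m)=\sum_\mu C_{S,\mu}(m)\,\mu^m,\tag{8}$$

where $\mu$ runs over the nonzero eigenvalues of $M(o)$ and the $C_{S,\mu}$ are polynomials. If the eigenvalues of $M(o)$ are distinct and nonzero, then (8) holds for all $m\ge0$, and $\deg C_{S,\mu}<r_c(S)$ for $\mu$ in block $c$. All of this applies equally to $\theta$.

**Lemma 1** (Appendix A). *The $n$ eigenvalues of $M(o)$ are algebraically independent over $\mathbb Q$. If $\mu$ belongs to block $c$ and $r_c(S)\ge1$, then (7) has a pole of order exactly $r_c(S)$ at $1/\mu$. Thus $\deg C_{S,\mu}=r_c(S)-1$.*

Following the classical method of Ritt (1927), we treat exponential sums as Laurent polynomials.

**Lemma 2** (Appendix B). *Let $\Bbbk$ be a field and $\Gamma$ a finitely generated torsion-free abelian group. Let $\gamma_1,\dots,\gamma_n\in\Gamma$ be affinely independent in $\Gamma\otimes\mathbb Q$. In the group ring $\Bbbk[\Gamma]$:*

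*(i) two linearly independent elements of the span of the $\gamma_i$ are coprime;*

*(ii) if an element has support $\{\gamma_1,\dots,\gamma_n\}$, then the support of any nonzero multiple of it has affine dimension at least $n-1$.*

Fix an admissible input $u$ and a frame $o$. By (A1), every $uo^m$ is admissible. The nonzero eigenvalues of $M(o)$ and $M'(o)$ generate a subgroup of $\mathbb C^\times$. Let $J$ be the order of its torsion subgroup, and let $\Gamma$ be the group of its $J$-th powers. Then $\Gamma$ is torsion-free, so $\mathbb C(t)[\Gamma]$ is a unique factorization domain whose units have a single term.

Fix $j\in\{0,\dots,J-1\}$. By (8), the sequences $f_S(uo^{j+Jt})$ and $g_S(uo^{j+Jt})$ are represented, for large $t$, by elements $\hat f_S$ and $\hat g_S$ of this ring. Here $\gamma\in\Gamma$ stands for the sequence $\gamma^t$. Distinct exponentials are linearly independent over the polynomials, so (2) gives

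$$\hat f_S\,\hat g_R=\hat f_R\,\hat g_S\qquad(S,R\in W).$$

By Lemma 1, the elements $\mu^J$ are affinely independent, and $\hat f_{S_1}$ and $\hat f_{S_2}$ are nonzero with different supports. They are therefore coprime by Lemma 2(i), and $\hat f_{S_2}$ divides $\hat g_{S_2}$. Consequently there is a nonzero $\Phi\in\mathbb C(t)[\Gamma]$ such that

$$\hat g_S=\Phi\hat f_S\qquad\text{for all }S.\tag{9}$$

By Lemma 1, some finite linear combination $f_*$ of the $f_S$, with constant coefficients, contains all $n$ exponentials in (8). Let $g_*$ be the same combination of the $g_S$. By Lemma 2(ii), the support of $\hat g_*=\Phi\hat f_*$ has affine dimension at least $n-1$. It has at most $n'$ elements, so $n'\ge n$. **This proves (b).**

Assume now that $n'=n$. Then $M'(o)$ has $n$ nonzero eigenvalues whose $J$-th powers are distinct and affinely independent. By (9), $\hat g_{S_1}$ and $\hat g_{S_2}$ are linearly independent, so they too are coprime. Thus $\Phi$ is a unit, say $\Phi=R_j(t)\gamma_j$.

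The rational function $R_j$ is constant. Indeed, by (A2) and Lemma 1, one coefficient of $\hat f_{S_1}$ is a nonzero constant, so $R_j$ is a polynomial. If $r=\max_cr_c(S_1)$, then some coefficient of $\hat f_{S_1}$ has degree $r-1$, while none of $\hat g_{S_1}$ has larger degree. Hence $\deg R_j=0$.

The expansions (8) now hold for all $m\ge0$ in both models, so

$$\varphi(uo^{j+Jt})=R_j\gamma_j^{\,t}\qquad(t\ge0).$$

In particular $\gamma_j>0$. Multiplication by $\gamma_j$ maps the $J$-th powers of the eigenvalues of $M(o)$ onto those of $M'(o)$. Taking products gives $\gamma_j=\chi(o)^J$, where

$$\chi(o)=\big|\det M'(o)/\det M(o)\big|^{1/n}>0 .$$

The sequence $\varphi(uo^m)\chi(o)^{-m}$ thus has period $J$. Write it as $\sum_{\zeta^J=1}c_\zeta\zeta^m$. Its mean $c_1$ is positive. Each nonzero $c_\zeta$ contributes the $n$ bases $\zeta\chi(o)\mu$ to the expansion of $g_*(uo^m)$, and all these bases are distinct by Lemma 1. That expansion has at most $n$ bases, so only $c_1$ is nonzero. Therefore

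$$\varphi(uo)=\varphi(u)\chi(o).$$

This argument did not use the normalization of $\theta$. We may therefore apply it after reversing all words, inputs and transitions, which leaves the determinants unchanged. It gives $\varphi(ou)=\chi(o)\varphi(u)$. For admissible $u$ and $v$ we obtain

$$\varphi(u)\chi(v)=\varphi(uv)=\chi(u)\varphi(v).$$

So $\varphi/\chi$ is a constant $\kappa>0$ on admissible inputs, and

$$g_S(O)=\kappa\,\chi(O)f_S(O)\qquad\text{for all }S\text{ and }O.\tag{10}$$

### 4.3. Emission Parameters

Assume the hypotheses of (c), with $\theta$ equivalent to $\lambda$. By (b), $M'_c=M_c$ for every $c$, so (10) holds.

We first match the states of the two models. For $\sigma\in\mathbb R^\Sigma$, define the linear forms

$$y_q(\sigma)=\sum_o\sigma(o)\chi(o)b_q(o),\qquad y'_q(\sigma)=\sum_o\sigma(o)b'_q(o).$$

Apply (10) to $uo_1\cdots o_m$, multiply by $\prod_i\sigma(o_i)$, and sum over $o_1,\dots,o_m$. This replaces the emission values of the last $m$ frames by $y(\sigma)$ in one model and by $y'(\sigma)$ in the other. The resulting generating functions (7) agree up to the factor $\kappa\chi(u)$.

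Let $\sigma_0$ equal $1/\chi(o)$ at one frame $o$ and zero elsewhere. At $\sigma_0$, Lemma 1 shows that $A\operatorname{diag}y(\sigma)$ has $n$ distinct nonzero eigenvalues, each producing a pole for some word. By continuity this persists near $\sigma_0$. These eigenvalues must then also be the $n$ eigenvalues of $A'\operatorname{diag}y'(\sigma)$. Hence

$$\det A\,\prod_qy_q(\sigma)=\det A'\,\prod_qy'_q(\sigma)$$

near $\sigma_0$, and therefore as an identity between nonzero polynomials. By unique factorization, the linear factors agree up to order and scale. We may thus identify the two state sets so that

$$b'_q\text{ is a positive multiple of }\chi b_q\qquad(q\in Q).\tag{11}$$

We do not yet know that this identification respects characters.

**Lemma 3** (Appendix C). *Let $\lambda$ be generic and assume (A3).*

*(i) The functions $b_q$ are linearly independent.*

*(ii) For every $\eta$, the function $\chi_\eta b_q$ has, up to order, only one expression as a sum of at most $K$ product functions $\prod_dh_d(o_d)$.*

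*(iii) If $\chi>0$ and every $\chi b_q$ is proportional to a Bernoulli mixture with at most $K$ components, then $\chi=\chi_\eta$ for some $\eta$.*

By (11) and part (iii), $\chi=\chi_\eta$. The scores of a BHMM sum to at most one, so (10) gives $\eta\in\Omega$. Normalizing (11) gives $b'_q=b_q^\eta$. By part (ii), the mixture coefficients and prototypes of $\theta$ are those in (4), up to order.

### 4.4. Priors and Transition Parameters

By Lemma 3(i), the functions $O\mapsto\prod_tb^\eta_{q_t}(o_t)$, for $\mathbf q\in Q^T$, are linearly independent. Comparing (10) with (6) yields

$$\pi'_SH'_S=\kappa Z(\eta)\,\pi^\eta_SH^\eta_S .$$

In particular, every state of $\theta$ lies on a path of positive probability from $I$ to $F$. Each character chain of either model is then absorbed at $F$ with probability one, so the coefficients of each series sum to one. Summing the coefficients, and then summing over $S$, gives $\kappa Z(\eta)=1$ and

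$$\pi'=\pi^\eta,\qquad H'_S=H^\eta_S.\tag{12}$$

Next we recover the character boundaries. Fix $S$, and list its distinct characters $c_1,c_2,\dots$ in order of first occurrence. The sets $Q_{c_i}$ partition the states appearing in the common support of the series in (12), and so do the sets $Q'_{c_i}$. For distinct states $x$ and $y$, let $\operatorname{alt}(x,y)$ be the supremum of the lengths of subsequences $xyxy\cdots$ of members of that support.

Suppose that, in either model, $x$ belongs to $c_i$ and $y$ to $c_j$, with $i<j$. Delete all other characters from $S$, and let $k$ be the number of runs in the resulting string. Successive terms of an alternating subsequence come from strictly later runs. Also, each occurrence of a character can visit any chosen one of its states. Thus

$$\operatorname{alt}(x,y)=k>k-1=\operatorname{alt}(y,x).\tag{13}$$

The unions $Q_{c_1}\cup\dots\cup Q_{c_i}$ and $Q'_{c_1}\cup\dots\cup Q'_{c_i}$ have equal size. If they differed, we could choose $x$ in the first only and $y$ in the second only. Applying (13) in both models would give opposite strict inequalities. Hence $Q'_c=Q_c$ for every $c$.

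Finally, write $S=d_1^{r_1}\cdots d_k^{r_k}$ with adjacent $d_i$ distinct. Adjacent runs use disjoint states, so a state sequence splits uniquely into the parts produced by the runs. Taking marginals in (12) gives $(H'_{d_i})^{r_i}=(H^\eta_{d_i})^{r_i}$.

To take roots, order state sequences by length and then lexicographically. This is a well-order compatible with concatenation. Give a nonzero real series the sign of its first nonzero coefficient. Signs then multiply, and series of the same sign cannot sum to zero. If $H\ne H'$ are nonzero with nonnegative coefficients, it follows that

$$H^r-H'^{\,r}=\sum_{i=0}^{r-1}H^i(H-H')H'^{\,r-1-i}\ne0 .$$

Therefore $H'_c=H^\eta_c$ for every $c$. The path distribution of a Markov chain determines its transitions from all reachable states, so $a'_c=a^\eta_c$.

We have shown that $\theta=\theta(\eta)$ up to renumbering, and the converse is part (a). For uniqueness, note that (A1) makes all sufficiently long inputs admissible. In (6), changing one bit determines $\eta_d$, and appending a zero frame determines $\eta_0$. This proves (c). ∎

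## 5. Estimation of the Free Parameters

The MMI criterion depends only on the posterior, so it carries no information about $\eta$. By (4) and part (a), any one prototype can be turned into any image in $(0,1)^D$ without changing the posterior. A choice of $\eta$ is therefore needed before prototypes are read as pictures. The likelihood supplies one.

Let $T_0$ be the least admissible length, and let $s(O)=(T,\sum_to_t)\in\mathbb R^{D+1}$.

**Corollary.** *Let $W$ be finite and assume (A1). Take a sample $(O_i,S_i)_{i=1}^N$ with all $f_{S_i}(O_i)>0$. Suppose that some input is longer than $T_0$ and that each of the $D$ bits takes both values in the sample. Then exactly one $\hat\eta\in\Omega$ satisfies*

$$\mathbb E_{\theta(\hat\eta)}[s(O)]=\frac1N\sum_is(O_i),$$

*and it uniquely maximizes the joint likelihood over $\Omega$. If also $\lambda$ is generic and (A2) and (A3) hold, then $\theta(\hat\eta)$ is, up to renumbering, the unique likelihood maximizer among all equivalent BHMMs of the size allowed in (c).*

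*Proof.* For finite $W$, we have $\eta\in\Omega$ exactly when $A\operatorname{diag}(m_q)$ has spectral radius less than one (Agarwal and Thakkar, 2026, Proposition 11). So $\Omega$ is open. By (6), the models form an exponential family with statistic $s$. Its convex support is

$$\{(T,k):T\ge T_0,\ 0\le k_d\le T\text{ for all }d\}.$$

This set has full dimension and contains the sample mean in its interior. For a minimal exponential family with open natural parameter space, the mean map is a bijection onto the interior of the convex support, and the solution of the moment equation is the unique likelihood maximizer (Barndorff-Nielsen, 1978, Ch. 9). The last assertion follows from (c). ∎

## 6. Scope of the Hypotheses

**A practical configuration.** The RIMES system of Giménez et al. (2014) has 81 characters, 8 states per character, $K=26$ and $D=270$. Here (A3) requires only $D\ge30$, and the words *cette* and *vous* verify (A2). With loops and generic parameters, its equivalent BHMMs of the same size form exactly one 271-dimensional family, up to renumbering.

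**Loops.** Take two one-character words, each with two states in a line and no loops. The first and second frames can then be tilted by different vectors. So (c) fails without (A1).

**Lexicon.** With a single transcription the posterior is constant. Some condition on $W$ is therefore needed, although we do not claim that (A2) is the weakest.

**Dimension.** Suppose that $K(D+1)>2^D$. Near a generic point, the map from the emission parameters of a state to $b_q\in\mathbb R^\Sigma$ has fibres of positive dimension. Infinitely many BHMMs then share each joint distribution (6). The logarithmic dependence on $K$ in (A3) is thus optimal up to a constant factor.

**Components.** Let $W$ be finite, and let $\eta$ and $\tilde\eta$ differ in at least two of their last $D$ coordinates. Then $\log(\chi_\eta+\chi_{\tilde\eta})$ is not affine. Multiply every $b_q$ by $\chi_\eta+\chi_{\tilde\eta}$ and apply (a). This gives equivalent BHMMs with $2K$ components that lie outside the family.

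**Decisions.** Take two one-character words with the same topology. If every parameter of the first exceeds the corresponding parameter of the second, the first word always wins. This is an open condition, so equality of posteriors cannot be weakened to equality of decisions in (c).

## 7. Concluding Remarks and Future Work

The equivalence between LLHMMs and BHMMs has been strengthened from existence to classification. For generic parameters and under (A1)–(A3), the posterior determines a BHMM of the same size up to renumbering and $D+1$ real numbers. One of these tilts the input length, and the others tilt the bits. No equivalent BHMM has fewer states.

The result does not certify that a particular trained model is generic. Explicit conditions that can be checked after training would therefore be useful. It also remains open whether joint distributions outside the family can occur with more than $K$ but fewer than $2K$ components.

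## Appendix A. Proof of Lemma 1

We may take $\pi_S=1$ and regard the exponentiated character parameters $\xi$ as indeterminates. Consider the specialization

$$e^{\lambda_{qk}}=1/K,\qquad e^{\lambda_{qkd}}=1,\qquad a_c(q,q')=0\quad(q\ne q'\text{ in }Q_c).\tag{A.1}$$

It makes $b_q\equiv1$ and $M(o)$ diagonal. The $n$ nonleading coefficients of the characteristic polynomial become, up to sign, the elementary symmetric functions of the loop weights. These coefficients are therefore algebraically independent before specialization, and so are the $n$ eigenvalues.

Let $P_c(z)=\det(\mathrm{Id}-zM_c(o))$ and $r=r_c(S)\ge1$. The denominator of (7) vanishes to order exactly $r$ at $1/\mu$. Suppose, for a contradiction, that $N_S(1/\mu)=0$.

Let $R\in\mathbb Q[\xi,z]$ be the irreducible factor of $P_c$ that vanishes at $1/\mu$, normalized to have value 1 at $z=0$. By Gauss's lemma, $R$ divides $N_S$ in $\mathbb Q[\xi,z]$. Specialization (A.1) preserves the degree of $P_c$ in $z$, and hence that of $R$. So it turns $R$ into a nonempty product of factors $1-za_c(q,q)$. Fix a state $q$ occurring in this product.

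Now assign numerical values. Keep the emission parameters of (A.1), and give the allowed entries and exits weight 1. Choose distinct positive loop weights, with that of $q$ the largest. Give all other allowed transitions a small weight $\varepsilon>0$. By continuity from $\varepsilon=0$:

- the spectral radius $\rho$ of $A$ is a simple eigenvalue, close to $a_c(q,q)$;
- $R(1/\rho)=0$;
- the function $U(z)=[(\mathrm{Id}-zA)^{-1}]_{qq}$ has a simple pole at $1/\rho$.

Since $R$ divides $N_S$, the pole of (7) at $1/\rho$ has order less than $r$.

On the other hand, choose a path for $S$ that visits $q$ in each of the $r$ occurrences of $c$, and mark one such visit in each occurrence. By (A1), its length can be taken to be $|u|+m_0$ with $m_0\ge0$. Inserting arbitrary closed walks of the character model at the marked visits produces distinct word-level paths. All emissions equal 1, so for some $C>0$,

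$$\sum_mf_S(uo^m)z^m\ge Cz^{m_0}U(z)^r\qquad(0<z<1/\rho).$$

The pole thus has order at least $r$, a contradiction. ∎

## Appendix B. Proof of Lemma 2

Every homomorphism $\omega:\Gamma\to\mathbb Q$ grades the domain $\Bbbk[\Gamma]$. Comparing highest and lowest degrees shows that every divisor of a nonzero homogeneous element is homogeneous.

For (ii), any $\omega$ that is constant on the support of the multiple is therefore constant on all the $\gamma_i$. This gives the bound on the dimension.

For (i), row reduction and renumbering let us assume that the two elements are $\gamma_1+h_1$ and $\gamma_2+h_2$, with $h_1,h_2$ in the span of $\gamma_3,\dots,\gamma_n$. Choose $\omega$ constant on $\gamma_2,\dots,\gamma_n$, with a different value at $\gamma_1$. A common divisor is homogeneous, because it divides the second element. It then divides every homogeneous part of the first element, and one of those parts is the unit $\gamma_1$. ∎

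## Appendix C. Proof of Lemma 3

Parts (i) and (ii) follow the method of Allman et al. (2009). Part (iii) uses a tangent space computation in the style of Terracini's lemma. The idea of passing from finiteness to uniqueness with one further generic point is borrowed from the theory of secant varieties (compare Casarotti and Mella, 2023).

Write $x^o=\prod_dx_d^{o_d}$. On a block of $B$ bits, setting $x_d=s^{2^{d-1}}$ makes $x^o$ run through $1,s,\dots,s^{2^B-1}$. Up to $2^B$ such functions with distinct values of $s$ are linearly independent, by Vandermonde's determinant. Independence at one specialization implies independence at generic parameters.

**(i)** Use this specialization with $B=D$, giving all components of state $q$ the same value $s_q$.

**(ii)** Split the bits into three blocks, each of size at least $\lceil2\log_2K\rceil$. The $K$ terms of $\chi_\eta b_q$ are simple three-way tensors whose factors are linearly independent in each block. For $K\ge2$, Kruskal's (1977) theorem implies that such a sum has rank $K$ and that its $K$ terms are unique up to order. The case $K=1$ is trivial.

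**(iii)** Let $\mathbb T=(\mathbb C^\times)^\Sigma$, with pointwise multiplication. The functions $o\mapsto t\,x^o$, with $t,x_d\in\mathbb C^\times$, form a closed subtorus $E$ of dimension $D+1$. Let $X$ be the Zariski closure of the set of sums of $K$ elements of $E$, and put $Y=X\cap\mathbb T$. Then $Y$ is irreducible, defined over $\mathbb Q$, and invariant under $E$. It contains every positive function proportional to a Bernoulli mixture with at most $K$ components.

Choose three states, with emissions $b_1,b_2,b_3$. Write $b_1=\sum_ku_k$ and $b_2=\sum_jw_j$, with terms in $E$.

*Step 1: a tangent computation.* Consider $\delta:Y\times Y\to\mathbb T$, $\delta(y_1,y_2)=y_1/y_2$. By generic smoothness, the tangent vectors at the generic point $(b_1,b_2)$ are the pairs $(\sum_ku_k\ell_k,\sum_jw_j\ell'_j)$, where $\ell_k$ and $\ell'_j$ are affine functions of $o$. Such a vector lies in the kernel of $d\delta$ exactly when

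$$\sum_{k,j}u_kw_j\,(\ell_k-\ell'_j)=0.\tag{C.1}$$

For $i=(k,j)$, factor $u_kw_j=U_i\otimes V_i\otimes W_i$ over the three blocks. Each of the three families of $K^2$ factors is linearly independent. To see this, use the Vandermonde specialization with values $s_k$ and $s'_j$ whose products are distinct.

Write $\ell_k-\ell'_j=\alpha_i+\beta_i+\gamma_i$, with one affine summand for each block. Apply to the second and third blocks of (C.1) linear functionals dual to $V_i$ and $W_i$ within their families. Every term with another index vanishes, leaving $U_i(\alpha_i+\text{const})=0$. So $\alpha_i$ is constant, and by symmetry so are $\beta_i$ and $\gamma_i$. Independence of the products $u_kw_j$ now forces $\ell_k=\ell'_j$ for all $k$ and $j$. The kernel therefore has dimension $D+1$.

*Step 2: finiteness.* The domain of $\delta$ is irreducible, and $\delta(b_1,b_2)$ is a generic point of the closure of the image. By the theorem on fibre dimension, every component of the fibre over this point has dimension $D+1$. That fibre is isomorphic to

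$$\Psi=\{\psi\in\mathbb T:\psi b_1\in Y,\ \psi b_2\in Y\}.$$

Each component of $\Psi$ is invariant under the connected group $E$ and has the same dimension as $E$. Hence $\Psi$ is a finite union of cosets of $E$. Each coset has a representative over the algebraic closure $\mathbb F$ of the field generated by the exponentiated parameters of $b_1$ and $b_2$.

*Step 3: uniqueness.* By hypothesis $\chi\in\Psi$, so $\chi\in\psi E$ for some $\psi$ defined over $\mathbb F$. Also $\chi b_3\in Y$, and hence $b_3\in Y\cap\psi^{-1}Y$. The exponentiated parameters of $b_3$ are algebraically independent over $\mathbb F$, so $b_3$ lies in no proper closed subset of $Y$ defined over $\mathbb F$. Thus $\psi Y\subseteq Y$, and so $\chi Y\subseteq Y$.

All positive powers of $\chi$ therefore lie in $\Psi$. Two of them lie in the same coset, so $\chi^m\in E$ for some $m\ge1$. Since $\chi$ is positive, $\log\chi$ is a real affine function of $o$. That is, $\chi=\chi_\eta$. ∎

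## References

Agarwal, S., Thakkar, A., 2026. Localising stochasticity in weighted automata. FSTTCS 2026. arXiv:2602.23805.

Allman, E.S., Matias, C., Rhodes, J.A., 2009. Identifiability of parameters in latent structure models with many observed variables. Annals of Statistics 37, 3099–3132.

Azeraf, E., Monfrini, E., Pieczynski, W., 2021. On equivalence between linear-chain conditional random fields and hidden Markov chains. arXiv:2111.07376.

Barndorff-Nielsen, O., 1978. Information and Exponential Families in Statistical Theory. Wiley.

Casarotti, A., Mella, M., 2023. From non-defectivity to identifiability. Journal of the European Mathematical Society 25.

Gassiat, E., Cleynen, A., Robin, S., 2016. Inference in finite state space non parametric hidden Markov models and applications. Statistics and Computing 26, 61–71.

Giménez, A., Andrés-Ferrer, J., Juan, A., 2014. Discriminative Bernoulli HMMs for isolated handwritten word recognition. Pattern Recognition Letters 35, 157–168.

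Heigold, G., Schlüter, R., Ney, H., 2007. On the equivalence of Gaussian HMM and Gaussian HMM-like hidden conditional random fields. Interspeech 2007.

Heigold, G., Lehnen, P., Schlüter, R., Ney, H., 2008. On the equivalence of Gaussian and log-linear HMMs. Interspeech 2008, 273–276.

Heigold, G., Ney, H., Lehnen, P., Gass, T., Schlüter, R., 2011. Equivalence of generative and log-linear models. IEEE Transactions on Audio, Speech, and Language Processing 19, 1138–1148.

Jiang, W., Tanner, M.A., 1999. On the identifiability of mixtures-of-experts. Neural Networks 12, 1253–1258.

Kruskal, J.B., 1977. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. Linear Algebra and its Applications 18, 95–138.

Mohri, M., Riley, M., 2001. A weight pushing algorithm for large vocabulary speech recognition. Eurospeech 2001.

Nguyen, H., Nguyen, T., Ho, N., 2023. Demystifying softmax gating function in Gaussian mixture of experts. NeurIPS 36.

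Ritt, J.F., 1927. A factorization theory for functions $\sum_{i=1}^n a_ie^{\alpha_ix}$. Transactions of the American Mathematical Society 29, 584–596.

Smith, N.A., Johnson, M., 2007. Weighted and probabilistic context-free grammars are equally expressive. Computational Linguistics 33, 477–491.
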